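# Ranking Missing Facts with Logic Rules Is Undecidable, Even with a Polynomial Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2020) showed that two missing facts have the same posterior in every Markov Logic Network exactly when their arguments are isomorphic in the knowledge graph. Knowledge graph completion is evaluated by ranking, so we ask for the order version of this theorem: when is one fact at least as probable as another under every set of positive rules? We prove that no computable criterion exists, even for overwhelming differences in evidence. For any fixed $K$, no algorithm can distinguish the case where every rule supports the second fact with at least the $K$-th power of its support for the first, from the case where some rule reverses this inequality between the two facts. One symmetric observed predicate suffices. In graph terms, the best exponent $\gamma$ such that $\hom(F,G)\le\hom(F,H)^\gamma$ for all graphs $F$ cannot be approximated within any constant factor. The proof reduces from the subgroup tests that refuted the Aldous–Lyons conjecture.

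## 1 Introduction

A Markov Logic Network (MLN; Richardson & Domingos, 2006) turns weighted rules and a knowledge graph into posterior probabilities of missing facts. The rules are often mined automatically and their weights are uncertain. It is therefore useful to know which conclusions follow from the graph alone.

Zhang et al. (2020) answered this question for ties, in order to justify the design of their inference network ExpressGNN. Their criterion, isomorphism, is decidable. When it fails, a rule no larger than the knowledge graph separates the two facts.

A completion system, however, outputs a ranked list. Suppose that rules are *positive*, meaning that a pattern of true observed facts can only add support to a missing fact. Then some comparisons in the list hold whichever rules are mined. One might expect to recognize them by a one-sided form of isomorphism, such as an embedding of one neighborhood into another. Failing that, one might expect to recognize the comparisons that hold by a very wide margin.

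In this paper, we show that both expectations are false:

- *No criterion:* Rule-independent ranking is undecidable, although the posterior in our setting factorizes and has a closed form.
- *No help from a margin:* It remains undecidable when one number of supporting groundings is promised to reach any prescribed power of the other.
- *No bound on rule length:* The shortest rule that overturns a ranking can be longer than any computable function of the size of the graph.
- *No complete proof method:* Every sound and effective system of certificates misses some rankings that hold with such a margin.

The results with a margin use one deep theorem as a black box, stated in Sec. 5.2. Undecidability without a margin also has a short independent proof (Appendix C).

## 2 Related Work

**Equality of homomorphism counts.** Lovász (1967) proved that the numbers $\hom(F,G)$ determine a finite structure $G$. The theorem of Zhang et al. (2020) is a counterpart for MLN posteriors. Restricting $F$ to trees gives color refinement (Dvořák, 2010). Restricting it to planar graphs gives quantum isomorphism, which is undecidable (Mančinska & Roberson, 2020). Thus undecidability for a restricted class of patterns need not extend to all patterns. We allow all patterns and replace equality by inequality.

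**Weighted automata.** Chain rules over several directed predicates are words, and their counts are values of weighted automata. Comparing two such automata is undecidable (Paz, 1971), even up to an unspecified constant factor (Chistikov et al., 2022). In our problem the inequality must hold for bodies of every shape, and the margin is in the exponent.

**Query containment.** Bag containment (Chaudhuri & Vardi, 1993) and the domination exponent of Kopparty & Rossman (2011) fix two queries and vary the database. Containment is undecidable for unions of conjunctive queries (Ioannidis & Ramakrishnan, 1995), and a recent preprint (arXiv:2612.33121) proves this for single conjunctive queries. Our problem is the transpose: it fixes two databases and varies the query. We know of no earlier undecidability or inapproximability result for it. Appendix C adapts the polynomial argument of Ioannidis and Ramakrishnan, which by itself gives no margin in the exponent.

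**Subgroup tests.** Building on MIP\*=RE (Ji et al., 2020), Bowen et al. (2024; 2025) showed that the optimal local statistics of finite permutation actions cannot be approximated by any algorithm. Their theorem concerns actions and gives a small additive gap. Our contribution is a reduction that handles arbitrary rule bodies and produces an arbitrarily large gap in the exponent. It uses higher block codes from symbolic dynamics (Lind & Marcus, 1995), a truncated form of the folding of Stallings (1983), and standard anchoring gadgets (Hell & Nešetřil, 2004).

## 3 Preliminary

**Knowledge graph.** Graphs are finite and simple, and $\hom(F,G)$ counts the edge-preserving maps from $F$ to $G$. A graph defines a knowledge graph whose entities are its vertices. The predicate $\texttt{Friend}$ is observed to be true on edges and false elsewhere. The unary predicate $\texttt{Smoke}$ is latent everywhere. This is the closed-world setting in Appendix C of Zhang et al. (2020).

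**Positive MLN.** A connected graph $F$ with a root $x_0$ defines the *positive rule*

$$\bigwedge_{xy\in E(F)}\texttt{Friend}(x,y)\ \Rightarrow\ \texttt{Smoke}(x_0).$$

Its *support* $n_F(c)$ at an entity $c$ is the number of groundings with a true body and $x_0=c$. Equivalently, it counts the homomorphisms from $F$ to the knowledge graph that send $x_0$ to $c$.

A *positive MLN* is a finite set of such rules with weights $w_F\ge0$. Groundings with a false body contribute a constant factor. Hence the latent facts are independent given the observations $\mathcal O$, and

$$P_w\big(\texttt{Smoke}(c)=1\mid\mathcal O\big)=\sigma\Big(\sum_F w_F\,n_F(c)\Big),\tag{1}$$

where $\sigma$ is the logistic function. In particular, mean-field inference is exact.

## 4 Rule-Independent Ranking

We begin with a ranking that no embedding explains.

**Example.** Let $c$ lie on a 6-cycle and $c'$ on a disjoint 4-cycle. If $F$ is not bipartite, both supports vanish. Otherwise $n_F(c')=2^{|V(F)|-1}$, while a spanning tree of $F$ shows that $n_F(c)\le2^{|V(F)|-1}$. When $F$ is a 4-cycle, $n_F(c)=6$ and $n_F(c')=8$. So $c'$ is never ranked below $c$ and is sometimes ranked above it, although neither cycle is a subgraph of the other.

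**Definition 4.1.** We write $c\preceq c'$ if the posterior of $\texttt{Smoke}(c)$ is at most that of $\texttt{Smoke}(c')$ in every positive MLN. By Eq. 1, this means that $n_F(c)\le n_F(c')$ for all $F$.

Several nearby orders are decidable. If negative weights are allowed, the order requires equality of all supports, which is isomorphism by the rooted form of Lovász's theorem. If variables must denote distinct entities, it holds exactly when the component of $c$ embeds as a subgraph with $c\mapsto c'$. To see this, take the component as $F$, and compose embeddings for the converse. The standard semantics behaves differently (all proofs are in the appendix).

**Theorem 1.** *For every integer $K\ge1$, there is an algorithm that maps a Turing machine $\mathcal M$ to a knowledge graph with two entities $c,c'$ such that:*

*(a) if $\mathcal M$ does not halt, then $n_F(c')\ge n_F(c)^K$ for every positive rule $F$;*

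*(b) if $\mathcal M$ halts, then $n_F(c)>n_F(c')^K>1$ for some positive rule $F$.*

We derive it from a statement about unrooted graphs.

**Theorem 2.** *For every integer $K\ge1$, there is an algorithm that maps a Turing machine $\mathcal M$ to graphs $G,H$ such that:*

*(a) if $\mathcal M$ does not halt, then $\hom(F,G)\le\hom(F,H)$ for every graph $F$;*

*(b) if $\mathcal M$ halts, then $\hom(F,G)>\hom(F,H)^K>1$ for some graph $F$.*

**Corollary 3.** *Fix any $K\ge1$.*

1. *Deciding $c\preceq c'$ is complete for the co-recursively enumerable sets.*
2. *For every computable $g$, some knowledge graph with $M$ entities has a pair $c,c'$ such that all rules with at most $g(M)$ variables satisfy $n_F(c')\ge n_F(c)^K$, but a longer rule satisfies $n_F(c)>n_F(c')^K$.*
3. *Every recursively enumerable set of instances with $c\preceq c'$ omits an instance in which $n_F(c')\ge n_F(c)^K$ for all $F$.*
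4. *No algorithm approximates $\gamma(G,H)=\inf\{\gamma>0:\hom(F,G)\le\hom(F,H)^\gamma\text{ for all }F\}$ within a constant factor.*

## 5 Reduction Design

The reduction has three parts. We first build two targets over many predicates that behave correctly on bodies with no missing arrows. We then remove this restriction, and finally encode everything in one symmetric predicate.

### 5.1 Structures and windows

Let $S$ be a finite nonempty set of letters and $S^\pm=S\cup S^{-1}$. Let $\Gamma$ be the free group on $S$, with identity $e$, and let $\Gamma_\rho$ be the set of reduced words of length at most $\rho$. Let $L$ be a finite set of labels, and write $[m]=\{1,\dots,m\}$.

A *structure* is a finite set with a label from $L$ on each element and a binary relation $\to_s$ for each $s\in S$. We write $\to_{s^{-1}}$ for the converse relation. For $s\in S^\pm$, we call $y$ an *$s$-successor* of $x$ if $x\to_s y$.

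Homomorphisms preserve arrows and labels. The product $A\times B$ consists of the pairs with equal labels, with arrows taken coordinatewise. Thus $\hom(X,A\times B)=\hom(X,A)\hom(X,B)$.

A structure is *total* if every element has at least one $s$-successor for every $s\in S^\pm$, and *deterministic* if every element has at most one. A structure with both properties is a labeled right *action* of $\Gamma$, and we write $xw$ for the image of $x$ under $w$.

For a finite alphabet $\Sigma$, the *window structure* $W_\rho(\Sigma)$ consists of all maps $f:\Gamma_\rho\to\Sigma$, with

$$f\to_s g\iff f(sw)=g(w)\ \text{ whenever } w,\,sw\in\Gamma_\rho .$$

The same formula then holds for inverse letters. Whenever we specify no labels for a target, we take one copy of each element for each label and let the arrows ignore labels.

### 5.2 The source of undecidability

**Theorem 4** (Bowen et al., 2024, Theorems 7.3 and 7.4; Bowen et al., 2025, Theorem 1.1). *There is an algorithm that maps a Turing machine $\mathcal M$ to a set $S$, a radius $r\ge1$, a family $\mathcal P$ of subsets of $\Gamma_r$, and a rational $\delta\in(0,1]$, with the following property. Say that a point $x$ of an action of $\Gamma$ passes if its pattern $\{w\in\Gamma_r:xw=x\}$ belongs to $\mathcal P$, and fails otherwise.*

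- *If $\mathcal M$ halts, all points pass in some finite nonempty action.*
- *If $\mathcal M$ does not halt, at least a $\delta$ fraction of the points fail in every finite action.*

The original test draws one of finitely many such checks at random. Requiring a point to pass all checks of positive probability gives the form above. We may assume that every $P\in\mathcal P$ contains $e$.

### 5.3 The two targets

Fix an integer $k\ge1$ and set

$$b=|\Gamma_r|,\qquad L=[b]\times\mathcal P,\qquad R=\lceil4kb^2/\delta\rceil\ge r,\qquad t=\lceil6k/\delta\rceil .$$

A label $(\kappa,P)$ consists of a *color* and a claimed pattern. We check the claim with two gadgets.

- The *validator* $V$ is the substructure of $W_R(L)$ on the windows $f$ with the following property: if $f(e)=(\kappa,P)$, then the color of $f(w)$ differs from $\kappa$ for all $w\in\Gamma_r\setminus P$. The label of $f$ is $f(e)$. This gadget ensures that words outside $P$ move the point.
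- The *detector* $Z$ consists of the pairs $((\kappa,P),z)$ in which $z:\Gamma_r\to\{0,1\}$ vanishes somewhere on $P$. The label is $(\kappa,P)$, and arrows are those of $W_r(\{0,1\})$ on the second coordinate. This gadget offers a free bit where a word in $P$ moves the point.

The targets are

$$A=V\times W_R([2^k]),\qquad B=W_0([2])\times Z^t .$$

**Lemma 5.** *If $\mathcal M$ does not halt, then $\hom(X,A)\le\hom(X,B)$ for every total $X$. If $\mathcal M$ halts, there are arbitrarily large labeled actions $X$ with $\hom(X,A)=2^{k|X|}$ and $\hom(X,B)=2^{|X|}$.*

The obstacle is that a body can cheat by giving an element several $s$-successors. It can then close every required cycle without being an action.

To deal with this, we merge competing successors for $R$ rounds. The target $A$ offers at most $k$ bits per surviving class. If at most $|X|/k$ classes survive, the one bit per element offered by $B$ is enough. Otherwise some round changes almost nothing. The quotient at that round is close to an action, so Theorem 4 supplies many failures, and the detector turns them into free bits.

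### 5.4 From structures to graphs

**Lemma 6.** *Given structures $A,B$, one can compute structures $A',B'$ such that $\hom(X,A')=\hom(X,A)$ and $\hom(X,B')=\hom(X,B)$ for all total $X$. Moreover, if $\hom(X,A)\le\hom(X,B)$ for all total $X$, then $\hom(X,A')\le\hom(X,B')$ for all $X$.*

**Lemma 7.** *Given $S$ and $L$, one can compute an integer $N_0$ and, for each structure $A$, a graph $A^*$ such that:*

*(i) if $\hom(X,A)\le\hom(X,B)$ for all structures $X$, then $\hom(F,A^*)\le\hom(F,B^*)$ for all graphs $F$;*

*(ii) for every deterministic $X$ there are a graph $F$ and an integer $N\in[N_0]$ with $\hom(F,A^*)=N\hom(X,A)$ for all $A$.*

## 6 Conclusion

This paper studies which rankings of missing facts are forced by a knowledge graph. Forced ties are governed by isomorphism, whereas forced rankings admit no effective description, even with an arbitrary polynomial margin. This is a worst-case result about rules of unbounded length. It does not affect ranking under a given rule set, which Eq. 1 computes.

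We leave open whether finiteness of $\gamma(G,H)$ is decidable, and whether the margin can be obtained without Theorem 4.

## References

- L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110, 2024.
- L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173, 2025.
- S. Chaudhuri and M. Vardi. Optimization of real conjunctive queries. *PODS*, 1993.
- D. Chistikov, S. Kiefer, A. Murawski, and D. Purser. The big-O problem. *Logical Methods in Computer Science*, 2022.
- *Diophantus strikes back: Undecidability of bag containment.* arXiv:2612.33121, 2026.
- Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 2010.
- P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 1959.
- P. Hell and J. Nešetřil. *Graphs and Homomorphisms.* Oxford University Press, 2004.
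- Y. Ioannidis and R. Ramakrishnan. Containment of conjunctive queries: Beyond relations as sets. *ACM Transactions on Database Systems*, 1995.
- Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\*=RE. arXiv:2001.04383, 2020.
- S. Kopparty and B. Rossman. The homomorphism domination exponent. *European Journal of Combinatorics*, 2011.
- D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding.* Cambridge University Press, 1995.
- L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1967.
- L. Mančinska and D. Roberson. Quantum isomorphism is equivalent to equality of homomorphism counts from planar graphs. *FOCS*, 2020.
- Y. Matiyasevich. Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR*, 1970.
- A. Paz. *Introduction to Probabilistic Automata.* Academic Press, 1971.
- M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 2006.
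- J. Stallings. Topology of finite graphs. *Inventiones Mathematicae*, 1983.
- Y. Zhang, X. Chen, Y. Yang, A. Ramamurthy, B. Li, Y. Qi, and L. Song. Efficient probabilistic logic reasoning with graph neural networks. *ICLR*, 2020.

# Appendix

## A Proof of Lemmas

### A.1 Proof of Lemma 5

**Folding.** Let $X$ be a total structure with $n$ elements. Let $\sim_0$ be equality. Let $\sim_{j+1}$ be the smallest equivalence relation that contains $\sim_j$ and relates $y$ to $y'$ whenever

$$x\sim_jx',\qquad x\to_sy,\qquad x'\to_sy'\qquad\text{for some }s\in S^\pm .$$

Let $m_j$ be the number of classes of $\sim_j$, so that $n=m_0\ge m_1\ge\cdots$.

Every homomorphism $x\mapsto h_x$ from $X$ to $W_\rho(\Sigma)$ has two properties.

**(W1)** If a path from $x$ to $y$ spells the reduced word $w\in\Gamma_\rho$, then $h_x(w)=h_y(e)$. This follows by removing the letters of $w$ one at a time.

**(W2)** If $j\le\rho$ and $x\sim_jx'$, then $h_x$ and $h_{x'}$ agree on $\Gamma_{\rho-j}$. This follows by induction on $j$. For $x,x',y,y'$ as in the definition of $\sim_{j+1}$ and $w\in\Gamma_{\rho-j-1}$, we have

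$$h_y(w)=h_x(sw)=h_{x'}(sw)=h_{y'}(w).$$

By totality and (W1), $h$ is determined by its central values $h_x(e)$. By (W2), these are constant on the classes of $\sim_\rho$. For a homomorphism to $V$, the central values are the labels of $X$. Therefore

$$\hom(X,V)\le1,\qquad\hom(X,A)\le2^{km_R}.\tag{2}$$

Also $\hom(X,W_0([2]))=2^n$, since this target has all possible arrows. Finally $\hom(X,Z)\ge1$, by using the zero window everywhere.

**Halting case.** Take an action $X$ in which all points pass. Disjoint copies make it arbitrarily large. The graph joining $x$ to each $xw\ne x$ with $w\in\Gamma_r$ has degrees below $b$, so it has a proper coloring with $b$ colors. Label each point by its color and its pattern.

Any function $g:X\to\Sigma$ gives a homomorphism to $W_R(\Sigma)$, namely $h_x(w)=g(xw)$. When $g$ is the labeling, this homomorphism lands in $V$. Hence $\hom(X,A)=2^{kn}$.

Now consider a homomorphism to $Z$ with windows $z_x$. If $x$ has pattern $P$, then (W1) gives $z_x(w)=z_x(e)$ for all $w\in P$. Since $z_x$ vanishes somewhere on $P$, all central values are zero. Thus $\hom(X,Z)=1$ and $\hom(X,B)=2^n$.

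**Non-halting case.** We may assume that $X$ maps to $V$, since otherwise $\hom(X,A)=0$. If $m_R\le n/k$, then Eq. 2 gives $\hom(X,A)\le2^n\le\hom(X,B)$. For the remaining case we use the following claim.

> **Claim.** If $X$ maps to $V$ and $m_R>n/k$, then $\hom(X,Z)\ge2^{\delta m_R/6}$.

The claim gives $\hom(X,B)\ge2^{t\delta m_R/6}\ge2^{km_R}\ge\hom(X,A)$, which proves the lemma.

*Proof of claim.*

**(i) Choose a round with few merges.** The differences $m_j-m_{j+1}$ for $0\le j<R$ sum to at most $n$. Fix $j$ for which the difference is at most $n/R$. Let $Q$ be the set of classes of $\sim_j$. By (W2) applied to $V$, each class has a single label. Write $C\to_sC'$ if some element of $C$ has an $s$-successor in $C'$.

Call $C\in Q$ *stable* if it is also a class of $\sim_{j+1}$. Merging $a\ge2$ classes lowers their number by $a-1\ge a/2$. So the number $u$ of unstable classes is at most $2n/R$.

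Any two $s$-successors of a class lie in one class of $\sim_{j+1}$. This gives:

> **(S)** If a class has a stable $s$-successor, then it has no other $s$-successor.

**(ii) Build an action.** Fix $s\in S$. By (S) for $s$ and $s^{-1}$, the $s$-arrows between stable classes form a partial injection. Extend it to a permutation of $Q$. Doing this for every $s\in S$ defines an action of $\Gamma$ on $Q$.

Call $C$ *regular* if $C$ and all its successors are stable. By totality and (S), a regular class has exactly one $s$-successor for each $s\in S^\pm$, namely $Cs$.

A stable class that is not regular is a successor of an unstable class. By (S), an unstable class has at most $2|S|$ stable successors. Hence at most $(2|S|+1)u\le bu$ classes are not regular.

Call $C$ *clean* if $Cw$ is regular for every $w\in\Gamma_r$. Each $w$ acts as a permutation, so the number of classes that are not clean is at most

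$$b^2u\le\frac{2b^2n}{R}\le\frac{\delta n}{2k}<\frac{\delta m_R}{2}.$$

By Theorem 4, at least $\delta m_j\ge\delta m_R$ points of $Q$ fail. So the set $E$ of clean failing classes has size at least $\delta m_R/2$.

**(iii) Locate the failures.** Let $C\in E$ have label $(\kappa,P)$, and take $x\in C$ and $w\in\Gamma_r\setminus P$. By totality, some path from $x$ spells $w$. Since $C$ is clean, this path ends in $Cw$. By (W1) and the definition of $V$, its endpoint has a color other than $\kappa$. Hence $Cw\ne C$.

The pattern of $C$ is therefore contained in $P$. It is not equal to $P$, because $C$ fails. So we can choose $w_C\in P$ with $Cw_C\ne C$.

Join $C$ to $Cw_C$ whenever both lie in $E$. Every subgraph of the resulting graph has at most as many edges as vertices, so it has a vertex of degree at most two. The graph is thus 3-colorable and has an independent set $T_0$ of size at least $\delta m_R/6$.

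**(iv) Turn the failures into homomorphisms.** Write $\bar x\in Q$ for the class of $x$. For any $T\subseteq T_0$, define

$$z_x(w)=\mathbf 1[\bar xw\in T],\qquad x\in X,\ w\in\Gamma_r .$$

If $\bar x\notin T$, then $z_x(e)=0$. If $\bar x=C\in T$, then $z_x(w_C)=0$ by independence. So $z_x$, paired with the label of $x$, is an element of $Z$.

It remains to check arrows. Suppose that $x\to_sy$ and $w,sw\in\Gamma_r$. We must show that $z_x(sw)=z_y(w)$.

- If $z_x(sw)=1$, then $\bar x=C(sw)^{-1}$ for a clean class $C$. So $\bar x$ is regular and $\bar y=\bar xs$, which gives $z_y(w)=1$.
- If $z_y(w)=1$, then likewise $\bar y$ is regular and $\bar x=\bar ys^{-1}$, which gives $z_x(sw)=1$.

Thus each $T\subseteq T_0$ defines a homomorphism to $Z$. Its central values recover $T$, so these homomorphisms are distinct. ∎

### A.2 Proof of Lemma 6

Obtain $A'$ from $A$ by repeatedly deleting an element that lacks an $s$-successor for some $s\in S^\pm$. Then $A'$ is total. The image of a total structure is never deleted, so counts from total structures are unchanged.

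Let $D$ consist of the subsets of $S^\pm$, with $U\to_sU'$ when $s\notin U$ and $s^{-1}\notin U'$. Call a pair $(x,s)\in X\times S^\pm$ *missing* if $x$ has no $s$-successor. A homomorphism from $X$ to $D$ assigns to each $x$ an arbitrary set of letters missing at $x$. If there are $d$ missing pairs, then $\hom(X,D)=2^d$.

Choose $p\ge1$ with $2^p\ge|A'|\,|B|^{|A'|}$, and put $B'=B\times D^p$. Counts from total structures are again unchanged.

Now assume the inequality for total structures. Let $X$ have $d\ge1$ missing pairs, and suppose that $\hom(X,A')>0$. Group the homomorphisms from $X$ to $A'$ by their values at the elements that occur in missing pairs. Some group contains at least a fraction $|A'|^{-d}$ of them. Let $h$ belong to this group.

Form $X'$ from the disjoint union of $X$ and $A'$ as follows. For each missing pair $(x,s)$, add an $s$-arrow from $x$ to one $s$-successor of $h(x)$ in $A'$. Then $X'$ is total, and every member of the group extends to $X'$ by the identity on $A'$. Consequently

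$$\hom(X,A')\le|A'|^d\hom(X',A')\le|A'|^d\hom(X',B)\le|A'|^d|B|^{|A'|}\hom(X,B).$$

The right side is at most $2^{pd}\hom(X,B)=\hom(X,B')$. ∎

### A.3 Proof of Lemma 7

**Step 1: replace predicates by vertex types.** Let $m=|\Gamma_2|$. A *type* is a triple $i=(\ell_i,\nu_i,\tau_i)$ with $\ell_i\in L$, $\nu_i\in[m]$ and $\tau_i:S\to[m]\cup\{\bot\}$. Let $I$ be the set of types. A *typed graph* is a graph with a type on each vertex, in which adjacent vertices have different types.

A typed graph $J$ defines a structure $X(J)$ on its vertex set. Let $x$ and $y$ have types $i$ and $j$. The label of $x$ is $\ell_i$. For $s\in S$, we put $x\to_sy$ when $\tau_i(s)=\nu_j$ and $y$ is equal or adjacent to $x$.

Every deterministic structure has the form $X(J)$. Let $J$ be its underlying simple graph. Balls of radius two in $J$ have at most $m$ vertices, so we can choose $\nu$ greedily to differ on distinct vertices within distance two. At each vertex, let $\tau(s)$ be the $\nu$-value of its $s$-successor, or $\bot$ if there is none.

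For a structure $A$, define a typed graph $A^\circ$:

- Its vertices of type $i$ are the pairs $(i,a)$ such that $a\in A$ has label $\ell_i$, and $a\to_sa$ whenever $\tau_i(s)=\nu_i$.
- Vertices $(i,a)$ and $(j,a')$ with $i\ne j$ are adjacent when $a\to_sa'$ for all $s$ with $\tau_i(s)=\nu_j$, and $a'\to_sa$ for all $s$ with $\tau_j(s)=\nu_i$.

By these definitions,

$$\#\{\text{type-preserving homomorphisms }J\to A^\circ\}=\hom(X(J),A).\tag{3}$$

**Step 2: construct anchors.** Erdős (1959) showed that there are graphs whose girth and chromatic number are both arbitrarily large. Exhaustive search therefore finds $2|I|$ non-bipartite graphs with strictly increasing chromatic numbers and strictly increasing odd girths. There is no homomorphism between any two of them.

Adding an apex, that is, a new vertex adjacent to all others, to every graph preserves this property. Indeed, consider a homomorphism between two enlarged graphs. If it sends apex to apex, it restricts to the original graphs. Otherwise it sends the apex to an original vertex $y$. Redirecting to $y$ every vertex sent to the target's apex then gives a homomorphism between the original graphs.

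Add an apex $|I|+1$ times in succession. We obtain connected graphs $Y_{i,1},Y_{i,2}$ for $i\in I$, with no homomorphism between any two, in which every vertex lies in a clique of size $|I|+2$. Mark one vertex in each, and let $Y$ be their disjoint union.

For a typed graph $J$, form $J^+$ from the disjoint union of $J$ and $Y$ by joining each vertex of type $i$ to the marked vertices of $Y_{i,1}$ and $Y_{i,2}$. Then forget the types. We set $A^*=(A^\circ)^+$ and $N_0=\hom(Y,Y)$.

**Step 3: prove (i).** Let $K_I$ be the complete graph with one vertex of each type. Both $A^*$ and $B^*$ project to $K_I^+$, by sending each typed vertex to its type and fixing $Y$.

Fix a homomorphism $\lambda:F\to K_I^+$. The vertices sent into $K_I$ induce a typed graph $J_\lambda$. A lift of $\lambda$ to $A^*$ is forced outside $J_\lambda$, and it automatically preserves all edges not contained in $J_\lambda$. By Eq. 3,

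$$\hom(F,A^*)=\sum_\lambda\hom(X(J_\lambda),A).$$

The same formula holds for $B$, and we compare term by term.

**Step 4: prove (ii).** Write $X=X(J)$ and take $F=J^+$. A clique of $A^*$ through a vertex of $A^\circ$ has at most $|I|$ vertices in $A^\circ$ and at most one in $Y$. Hence every homomorphism $J^+\to A^*$ maps $Y$ into $Y$. It must then map each component of $Y$ into itself.

A vertex of $J$ of type $i$ must go to a vertex with neighbors in both $Y_{i,1}$ and $Y_{i,2}$. Its image is therefore a vertex of $A^\circ$ of type $i$, and the two corresponding marked vertices are fixed.

So the homomorphisms $J^+\to A^*$ are exactly the pairs consisting of a type-preserving homomorphism $J\to A^\circ$ and an endomorphism of $Y$ that fixes the marked vertices of the types used in $J$. The number $N$ of such endomorphisms lies in $[N_0]$ and does not depend on $A$. Eq. 3 completes the proof. ∎

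## B Proof of Theorems

**Proof of Theorem 2.** Build $A$ and $B$ as in Sec. 5.3 with $k=K+1$. Apply Lemma 6 and then Lemma 7 to obtain $G=(A')^*$ and $H=(B')^*$. If $\mathcal M$ does not halt, the three lemmas give (a).

If $\mathcal M$ halts, take an action from Lemma 5 whose size $n$ satisfies $2^n>N_0^K$. It is total and deterministic. Lemmas 6 and 7 give a graph $F$ and $N\in[N_0]$ with

$$\hom(F,G)=N2^{(K+1)n}>(N2^n)^K=\hom(F,H)^K>1.\qquad∎$$

**Proof of Theorem 1.** Take $G,H$ from Theorem 2 with $K^2$ in place of $K$. Add an apex $a$ to $G$ and an apex $a'$ to $H$, obtaining $\widehat G$ and $\widehat H$. Sorting rooted homomorphisms by the preimage of the apex gives

$$n_F(a)=\sum_U\hom(F-U,G),\qquad n_F(a')=\sum_U\hom(F-U,H),\tag{4}$$

where $U$ ranges over the independent sets of $F$ that contain the root.

Let the knowledge graph be the disjoint union of $\widehat G$ and the categorical power $\widehat H^K$. Put $c=a$ and $c'=(a',\dots,a')$. Rule bodies are connected, so $n_F(c)=n_F(a)$ and $n_F(c')=n_F(a')^K$.

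If $\mathcal M$ does not halt, Eq. 4 gives $n_F(a)\le n_F(a')$, which proves (a).

If $\mathcal M$ halts, let $F_0$ be the graph from Theorem 2(b). Let $F$ be $F_0$ with an added apex as its root. Only $U=\{x_0\}$ occurs in Eq. 4, so

$$n_F(c)=\hom(F_0,G)>\hom(F_0,H)^{K^2}=n_F(c')^K>1.\qquad∎$$

**Proof of Corollary 3.** Supports are nonnegative integers. Hence $c\preceq c'$ holds in case (a) of Theorem 1 and fails in case (b).

1. A failure of $c\preceq c'$ can be found by enumerating rules, and Theorem 1 gives hardness.
2. Otherwise, testing the inequality in Theorem 1(a) on all rules with at most $g(M)$ variables would decide halting.
3. Otherwise, the non-halting machines would be recursively enumerable.
4. In Theorem 2, $\gamma(G,H)\le1$ in case (a) and $\gamma(G,H)>K$ in case (b). An approximation within a factor $C$ separates these cases when $K\ge C^2$. ∎

## C Undecidability without Subgroup Tests

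We show that $\preceq$ is undecidable without using Theorem 4. By Matiyasevich (1970) and a shift of variables, it is undecidable whether a polynomial $q\in\mathbb Z[y_1,\dots,y_m]$ has a root in integers $y_i\ge2$.

Use one label and letters $s_1,\dots,s_m$. Let $A_i$ be the structure on $\{0,1\}$ in which $\to_{s_i}$ is $\le$ and every other $\to_{s_j}$ is equality. The constant maps show that $\hom(X,A_i)\ge2$ for every nonempty $X$. Conversely, given integers $y_i\ge2$, take a directed path with exactly $y_i-2$ arrows of letter $s_i$ for each $i$. It has exactly $y_i$ homomorphisms to $A_i$.

Write $q^2-1=q_+-q_-$, where $q_+$ and $q_-$ have nonnegative coefficients. Let $A=q_-(A_1,\dots,A_m)$ and $B=q_+(A_1,\dots,A_m)$. Here sums are disjoint unions, and $1$ is a single element with all loops. For connected nonempty $X$,

$$\hom(X,B)-\hom(X,A)=q\big(\hom(X,A_1),\dots,\hom(X,A_m)\big)^2-1 .$$

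If $q$ has no such root, this difference is nonnegative. Counts multiply over components, so $\hom(X,A)\le\hom(X,B)$ for all $X$. If $q$ has such a root, the corresponding path violates the inequality, and this path is deterministic. Lemma 7 and Eq. 4 transfer both cases to the apexes of $\widehat{A^*}$ and $\widehat{B^*}$. ∎
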